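\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\operatorname{poly}}

\title{Counting and Listing the Local Minimax Points of a Minimax Quadratic Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minimax quadratic program with $m$ coupled inequality constraints may have many local minimax points, and the dual method of Ren and Zhang returns one of them. We ask how many there can be, and whether they can all be found without examining essentially all $2^m$ active sets. With one outer variable and any number of inner variables, we prove that there are at most $\varphi^m$ isolated local minimax points, where $\varphi=1.618\ldots$ is the golden ratio. A randomized algorithm finds all of them, and a global solution, in time $\varphi^m$ times a polynomial. The same running time follows for minimizing a quadratic function with one negative eigenvalue over a polytope with $m$ inequalities. With any number of outer variables, the bound and the listing algorithm hold, with an explicit base smaller than $2$, for the points at which the active constraints remove a bounded amount of outer curvature. We also construct problems with $2^{m/2}$ local minimax points, and determine the order of the maximum number of regular ones in every fixed dimension.
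\end{abstract}

\section{Introduction}
We study the problem
\begin{align}\label{P}
\left\lbrace\begin{aligned}
\min_{x\in\R^{n_x}}\max_{y\in\R^{n_y}}\quad& f(x,y)=\tfrac12x^TG_{11}x+x^TG_{12}y+\tfrac12y^TG_{22}y+c_x^Tx+c_y^Ty,\\
{\rm s.t.}\quad& s(x,y)=Ax+By+h\le 0,
\end{aligned}\right.
\end{align}
in which $G_{11}$ is symmetric, $G_{22}$ is symmetric negative definite, and the $m$ inequalities constrain the inner player.

Local minimax points were introduced by Jin et al.~\cite{JNJ}, and Dai and Zhang~\cite{DZ} extended the notion to constrained problems. Tsaknakis et al.~\cite{THZ} showed that coupled linear constraints make minimax problems NP-hard, even for strongly convex--strongly concave objectives. Ren and Zhang~\cite{RZ} adapted the method of Goldfarb and Idnani~\cite{GI} to compute a local minimax point of Problem~\eqref{P}. Their Example~2 has two such points, with different values, and the order in which violated constraints are selected decides which one is returned. This raises two questions. How many local minimax points can Problem~\eqref{P} have? Can one find all of them, and hence the best one, exponentially faster than by trying every active set?

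The dual of Problem~\eqref{P} is an indefinite quadratic program over $\R^m_+$, so the closest earlier work concerns the strict local solutions of a quadratic program over a simplex. Their supports form an antichain, and the upper bounds that we know of are all of the form $2^{m-o(m)}$; see Broom et al.~\cite{BCV} and Bomze et al.~\cite{BSU}. The latter construct instances with growth rate about $1.4933$. For quadratic functions on the discrete cube, Sperner's bound is exact~\cite{Spink}. For \emph{concave} objectives the situation is better, since strict local minimizers are vertices and McMullen's upper bound theorem~\cite{McM} gives $O(\varphi^m)$, where $\varphi=(1+\sqrt5)/2$. This argument is lost when the objective has positive curvature, which the inner player supplies here. Even with one negative eigenvalue, where global minimization is already NP-hard~\cite{PV}, we know of no published bound or exact algorithm of order $c^m$ with $c<2$.

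We attach to each solution a curvature loss $\tau\ge0$, computed from the matrices $\Gamma_\alpha$ of~\cite{RZ}, which is always zero when $n_x=1$. We prove that at most $\beta(\tau)^m$ solutions have loss at most $\tau$, where $\beta(0)=\varphi$ and $\beta(\tau)<2$ is independent of $n_x$ and $n_y$. We then list these solutions within the same exponential bound. The idea is that a random subproblem and a random direction single out one solution, which can be computed by polynomially many convex quadratic programs.

Selecting a vertex by a face and a linear functional is the idea behind the proofs of the upper bound theorem in~\cite{McM,AK}, and the random-subset form of such counting arguments goes back to Tuza~\cite{Tuza}. The main work here is to make this selection valid, and computable, for points that are not vertices of a common polyhedron. One of our two subroutines is a bisection, a device used in~\cite{SC} to find one local solution of a bilevel program. The other is the difference-of-convex iteration~\cite{PL} with a slowly vanishing linear term.

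Section~\ref{s2} collects the optimality conditions. Section~\ref{s3} proves the basic estimates, and Section~\ref{s4} derives the upper bound. Section~\ref{s5} describes the algorithm, Section~\ref{s6} constructs problems with many solutions, and Section~\ref{s7} states what remains open.

\section{Optimality conditions and normal form}\label{s2}
Write $z=(x,y)$ and $[m]=\{1,\dots,m\}$. For $J\subseteq[m]$, the subproblem $P(J)$ keeps only the constraints in $J$. If $B_\alpha$ has full row rank, let
\[
\Gamma_\alpha=G_{11}-\begin{bmatrix}G_{12}&A_\alpha^T\end{bmatrix}
\begin{bmatrix}G_{22}&B_\alpha^T\\B_\alpha&0\end{bmatrix}^{-1}
\begin{bmatrix}G_{12}^T\\A_\alpha\end{bmatrix}.
\]
This is the Hessian of $x\mapsto\max_y\{f(x,y):s_\alpha(x,y)=0\}$, so $\Gamma_\alpha\preceq\Gamma_\emptyset$.

\begin{definition}
A feasible point $z$ is a \emph{KKT point} if $\nabla f(z)=[A\ B]^T\lambda$ for some $\lambda\ge0$ supported on a set $\alpha$ with $s_\alpha(z)=0$. It is an \emph{S-point} with \emph{basis} $\alpha$ if, in addition, $B_\alpha$ has full row rank and $\Gamma_\alpha\succ0$. An S-point is \emph{regular} if $\lambda_\alpha>0$ and $s_j(z)<0$ for all $j\notin\alpha$.
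\end{definition}

Our multipliers are the negatives of those in~\cite{RZ}. Every S-pair of the full problem, in the sense of~\cite{RZ}, gives an S-point. Regular S-points satisfy the second-order sufficient conditions of~\cite{DZ}, so they are strict local minimax points~\cite[Corollary~1]{RZ}. Regularity will be needed only in Section~\ref{s6}. An S-point can exist only if $\Gamma_\emptyset\succ0$, which we assume from now on.

\begin{definition}
Let $\alpha$ be a basis, and let $1\le\gamma_1\le\dots\le\gamma_{n_x}$ be the eigenvalues of $\Gamma_\alpha^{-1}\Gamma_\emptyset$. The \emph{curvature loss} of $\alpha$ is
\[
\tau(\alpha)=\sum_{i=2}^{n_x}(\gamma_i-1).
\]
We denote by $\mathcal S_\tau$ the set of S-points that have a basis with $\tau(\alpha)\le\tau$.
\end{definition}

If $n_x=1$, the sum is empty and $\mathcal S_0$ contains all S-points.

Let $(x_0,y_0)$ be the stationary point of $f$. Take $\Gamma_\emptyset^{1/2}(x-x_0)$ and $(-G_{22})^{1/2}\big(y-y_0+G_{22}^{-1}G_{12}^T(x-x_0)\big)$ as the new outer and inner variables. This preserves all the notions above and gives, up to a constant, the \emph{normal form}
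\[
f(x,y)=\tfrac12\|x\|^2-\tfrac12\|y\|^2 .
\]
We use it until the end of Section~\ref{s5}. Let $\mathcal X$ be the set of $x$ for which the inner problem is feasible, and let $\theta(x)$ be its value. By convex duality,
\begin{align}\label{dual}
\theta(x)=\min_{\lambda\ge0}\Big\{F(\lambda)+\tfrac12\|x-A^T\lambda\|^2\Big\},\qquad
F(\lambda)=\tfrac12\|B^T\lambda\|^2-\tfrac12\|A^T\lambda\|^2-h^T\lambda .
\end{align}
The minimizers are the inner multipliers at $x$, and the inner solution is $y=-B^T\lambda$. A KKT point satisfies, in addition, $x=A^T\lambda$. The same holds for $P(J)$ with $\lambda$ restricted to $\R^J_+$, the nonnegative vectors supported on $J$.

Fix an S-point $z^*$ with basis $\alpha$ and multiplier $\lambda^*$, and put
\[
L=-B_\alpha^T(B_\alpha B_\alpha^T)^{-1}A_\alpha,\qquad g_j=(A_j+B_jL)^T\quad(j\in[m]).
\]
Thus $L$ is the derivative of the inner response when the constraints in $\alpha$ are held as equations, and $g_j$ is the gradient of $s_j$ along this response. We have $\Gamma_\alpha=I-L^TL$, so $\|L\|<1$. Moreover $g_j=0$ for $j\in\alpha$, and hence $x^*=L^Ty^*$. The multiplier solves $B_\alpha(I-LL^T)B_\alpha^T\lambda^*_\alpha=h_\alpha$, so a basis determines its S-point. For any $\lambda\ge0$ we write
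\begin{align}\label{abq}
a=A^T(\lambda-\lambda^*),\qquad b=-B^T(\lambda-\lambda^*),\qquad q=\|b\|^2-\|a\|^2,\qquad W=-\lambda^Ts(z^*)\ge0 .
\end{align}
Since $\nabla F(\lambda^*)=-s(z^*)$, we have $F(\lambda)-F(\lambda^*)=W+q/2$.

\begin{lemma}\label{mono}
If $\alpha\subseteq J$ and $\lambda$ is an inner multiplier of $P(J)$ at $x$, then $\|b\|^2+W\le a^T(x-x^*)$.
\end{lemma}
\begin{proof}
The inner solution is $y=y^*+b$. By complementarity,
\[
a^T(x-x^*)-\|b\|^2=(\lambda-\lambda^*)^T\big(s(x,y)-s(z^*)\big)=W-\lambda^{*T}s(x,y)\ge W.\qedhere
\]
\end{proof}

With one outer variable, S-points also account for degenerate solutions.

\begin{proposition}\label{scalar}
Let $n_x=1$. Every isolated local minimax point is an S-point. If $\theta$ is not constant and attains its minimum on $\mathcal X$, then it does so at an endpoint of $\mathcal X$ or at the outer component of an S-point.
\end{proposition}
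\begin{proof}
By Carath\'eodory's theorem, each $x\in\mathcal X$ has an inner multiplier supported on an active set $\alpha$ with $B_\alpha$ of full row rank. A given $\alpha$ serves a closed interval of values of $x$. On this interval $y$ and $\lambda$ are affine, $\theta'=x-A^T\lambda$ and $\theta''=\Gamma_\alpha$. In particular, the inner solution is continuous. Hence the local minimax points of \cite[Definition~1]{RZ} correspond to the local minimizers of $\theta$ in the interior of $\mathcal X$.

Let $x^*$ be such a minimizer, and suppose that $\theta$ is not constant near $x^*$. The function $\frac12x^2-\theta(x)$ is convex, so $\theta'_+(x^*)\le\theta'_-(x^*)$, and local minimality forces both derivatives to vanish. The second derivatives on the two sides are nonnegative, and one of them is positive. The set $\alpha$ serving that side is therefore the basis of an S-point at $x^*$.

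This applies to every isolated local minimax point. It also applies to every boundary point of the set of global minimizers that lies in the interior of $\mathcal X$.
\end{proof}

\section{Basic estimates}\label{s3}
We keep the S-point $z^*$ fixed and abbreviate
\[
\Gamma=\Gamma_\alpha,\qquad M=\Gamma^{-1}-I=L^T(I-LL^T)^{-1}L,\qquad
\|g\|_*=\sqrt{g^T\Gamma^{-1}g},\qquad \mu(\xi)=\sqrt{\xi^TM\xi}.
\]
Then $\tau(\alpha)=\operatorname{tr}M-\lambda_{\min}(M)$.

\begin{definition}
Let $\xi\in\R^{n_x}$ and $\varepsilon>0$. The pair $(J,\xi)$ \emph{exposes} $z^*$ with margin $\varepsilon$ if $\alpha\subseteq J$ and every $j\in J$ satisfies
\begin{align}\label{expose}
\xi^T\Gamma^{-1}g_j\le-\big(\mu(\xi)+\varepsilon\big)\|g_j\|_* .
\end{align}
\end{definition}

For $n_x=1$ and $\xi\neq0$, condition~\eqref{expose} holds for some $\varepsilon>0$ exactly when $\xi g_j\le0$. The condition involves only the linearization at $z^*$. The next lemma shows that it nevertheless controls all the KKT points of $P(J)$.

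\begin{lemma}\label{key}
Suppose that $(J,\xi)$ exposes $z^*$ with margin $\varepsilon$. For each $\lambda\in\R^J_+$ there is a number $\sigma\ge\|a\|/\|\Gamma^{-1}\|^{1/2}$, which vanishes only if $a=0$ and $b=0$, such that
\begin{align}\label{keyineq}
\big(2\mu(\xi)+\varepsilon\big)\,q\ \ge\ \sigma\,\big(2\xi^Ta+\varepsilon\sigma\big).
\end{align}
Consequently, $\xi^Tx<\xi^Tx^*$ for every KKT point $z\ne z^*$ of $P(J)$.
\end{lemma}
\begin{proof}
Put $c=a-L^Tb=\sum_{j\in J\setminus\alpha}\lambda_jg_j$, $k=\Gamma^{-1}c$ and $e=b-Lk$. Then
\[
a=k+L^Te,\qquad b=Lk+e .
\]
Let $u=\|c\|_*$, $v=\sqrt{e^T(I-LL^T)e}$ and $\sigma=u+v$. Expanding the squares gives $q=v^2-u^2$. Also $\|a\|\le\|\Gamma^{-1}\|^{1/2}u+\|M\|^{1/2}v\le\|\Gamma^{-1}\|^{1/2}\sigma$, and $\sigma=0$ implies $k=0$ and $e=0$.

Write $\mu=\mu(\xi)$. By \eqref{expose} and the triangle inequality, $\xi^Tk\le-(\mu+\varepsilon)u$. By the Cauchy--Schwarz inequality, $\xi^TL^Te\le\mu v$. Therefore
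\[
2\xi^Ta+\varepsilon\sigma\le(2\mu+\varepsilon)(v-u),
\]
and multiplication by $\sigma$ gives \eqref{keyineq}.

If $\lambda$ is the multiplier of a KKT point $z\ne z^*$ of $P(J)$, then $(a,b)=z-z^*$, so $\sigma>0$. Lemma~\ref{mono} gives $q\le0$, and \eqref{keyineq} yields $\xi^Ta<0$.
\end{proof}

Next we show that a random direction satisfies \eqref{expose} with a probability that does not deteriorate with the dimension. For a standard normal variable $Z$, define
\[
\omega(\tau)=\Pr\big(Z>\sqrt\tau\big)\in(0,\tfrac12].
\]

\begin{lemma}\label{prob}
Let $\xi$ be a standard Gaussian vector in $\R^{n_x}$. For each $j\in[m]$, inequality \eqref{expose} holds with probability at least $\omega(\tau(\alpha))-2\varepsilon\|\Gamma^{-1}\|^{1/2}$.
\end{lemma}
\begin{proof}
We may assume that $g_j\ne0$. Put $g=g_j/\|g_j\|$ and $\gamma=\|g\|_*^2\in[1,\|\Gamma^{-1}\|]$. Inequality \eqref{expose} says that $\chi(\xi)\ge\varepsilon$, where
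\[
\chi(\xi)=-\gamma^{-1/2}\xi^T\Gamma^{-1}g-\mu(\xi).
\]
The function $\chi$ is concave and positively homogeneous, and $\chi(-g)=\sqrt\gamma-\sqrt{\gamma-1}\ge1/(2\sqrt\gamma)$.

Write $\xi=-Zg+\zeta$ with $\zeta\perp g$. Then $Z$ is standard normal and independent of $\zeta$. The matrix $N=\Gamma^{-1}-\gamma^{-1}\Gamma^{-1}gg^T\Gamma^{-1}$ satisfies $Ng=0$ and $N\preceq\Gamma^{-1}$, so
\[
\gamma^{-1}(\xi^T\Gamma^{-1}g)^2-\mu(\xi)^2=\|\xi\|^2-\zeta^TN\zeta\ge Z^2-\mu(\zeta)^2 .
\]
Hence $\chi$ has no zero on the convex cone $\{Z>\mu(\zeta)\}$. This cone contains $-g$, so $\chi$ is positive on it. Put $\delta=2\varepsilon\sqrt\gamma$. If $Z>\mu(\zeta)+\delta$, then $\chi(\xi)\ge\chi(\xi+\delta g)+\delta\chi(-g)>\varepsilon$.

The normal density is less than $1$, so the last event has probability at least $\mathbb E\,\omega(\zeta^TM\zeta)-\delta$. The function $\omega$ is decreasing and convex, because $\omega'(\tau)=-e^{-\tau/2}/\sqrt{8\pi\tau}$. Finally, $\mathbb E\,\zeta^TM\zeta=\operatorname{tr}M-g^TMg\le\tau(\alpha)$, and Jensen's inequality completes the proof.
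\end{proof}

\section{The number of local minimax points}\label{s4}
Let $\beta(\tau)=1/p$, where $p$ is the unique root in $(0,1)$ of
\begin{align}\label{beta}
p=(1-p)^{1-\omega(\tau)} .
\end{align}
Then $\varphi=\beta(0)\le\beta(\tau)<2$ for all $\tau\ge0$. For example, $\beta(1)<1.89$.

\begin{theorem}\label{count}
Choose a basis $\alpha_z$ for each S-point $z$ of Problem~\eqref{P}, and put $\omega_z=\omega(\tau(\alpha_z))$. For every $p\in(0,1)$,
\begin{align}\label{weighted}
\sum_z p^{|\alpha_z|}(1-p)^{(1-\omega_z)(m-|\alpha_z|)}\le1 .
\end{align}
In particular, $|\mathcal S_\tau|\le\beta(\tau)^m$ for all $n_x$, $n_y$ and $\tau$.
\end{theorem}
\begin{proof}
Let $J$ contain each index independently with probability $p$, and let $\xi$ be an independent standard Gaussian vector. For an S-point $z$ with basis $\alpha=\alpha_z$, let $r(\xi)$ be the number of indices that violate \eqref{expose}. None of them belongs to $\alpha$. By Lemma~\ref{prob} and Jensen's inequality,
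\begin{align}\label{success}
\Pr\big((J,\xi)\text{ exposes $z$ with margin }\varepsilon\big)
=p^{|\alpha|}\,\mathbb E(1-p)^{r(\xi)}
\ge p^{|\alpha|}(1-p)^{(1-\omega_z+2\varepsilon\|\Gamma_\alpha^{-1}\|^{1/2})(m-|\alpha|)} .
\end{align}
An exposed point is a KKT point of $P(J)$. By Lemma~\ref{key}, no pair exposes two different points, so these events are disjoint. Summing and letting $\varepsilon\to0$ gives \eqref{weighted}. If $p$ satisfies \eqref{beta}, each $z\in\mathcal S_\tau$, taken with a basis of loss at most $\tau$, contributes at least $p^m$.
\end{proof}

Together with Proposition~\ref{scalar}, this gives a bound that needs no assumption on conditioning or degeneracy.

\begin{corollary}
If $n_x=1$, Problem~\eqref{P} has at most $\varphi^m$ isolated local minimax points.
\end{corollary}

\section{Enumeration algorithm}\label{s5}
To turn the proof of Theorem~\ref{count} into an algorithm, we must find the point exposed by $(J,\xi)$ without knowing its basis. An arbitrary solution of $P(J)$ will not do, since $P(J)$ may have other local minimax points.

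Let the original data be rational with encoding length $\mathcal L$, and fix a rational $\tau\ge0$, with $\tau=0$ if $n_x=1$. Convex quadratic programs with rational data can be solved exactly in polynomial time~\cite{KTK}. In the original coordinates an S-point is rational of polynomial size. Hence there is $\Lambda=2^{\poly(\mathcal L)}$ such that every S-point has norm at most $\Lambda$, and continued fractions~\cite[Chapter~6]{Sch} recover its outer component from any approximation within $1/\Lambda$. Put
\[
\varepsilon=\frac1{4m\sqrt{1+\tau}},\qquad R=\lceil\sqrt{n_x}+2\sqrt m\,\rceil+1,\qquad
\kappa=\frac{\varepsilon^2}{6R(1+\tau)^2},\qquad \delta=\frac{\kappa^4}{64}.
\]

\begin{algorithm}\label{alg}
One round of the enumeration:
\begin{enumerate}
\item[Step 0] Put each index in $J$ independently with probability $p=1/\beta(\tau)$. Draw a standard Gaussian vector $\xi$.
\item[Step 1] Approximate the exposed point, if there is one.
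\begin{enumerate}
\item If $n_x=1$, replace $\xi$ by its sign and bisect $[-\Lambda,\Lambda]$ down to length $1/\Lambda$. At a midpoint $x$, solve the inner problem of $P(J)$ for $(y,\lambda)$. Accept $x$ if that problem is feasible and some $\eta\in\R^{n_y}$ satisfies
\begin{align}\label{test}
\|\eta\|<1,\qquad \xi A_J+B_J\eta\le0,\qquad \eta^Ty\le\tfrac12\xi\,(x+A^T\lambda).
\end{align}
Keep the half $\{x':\xi x'\le\xi x\}$ if $x$ is accepted, and the other half otherwise.
\item If $n_x\ge2$, set $\lambda\leftarrow0$ and $t\leftarrow8\Lambda/\kappa^2$. While $3t/\kappa^2>1/\Lambda$, perform $\lceil2/(\kappa^3\delta^2)\rceil$ updates
\begin{align}\label{update}
\lambda\leftarrow\text{an inner multiplier of $P(J)$ at }x=A^T\lambda+t\xi,
\end{align}
and then set $t\leftarrow(1-\delta)t$. End the round if an inner problem is infeasible. The approximation is the final value of $A^T\lambda$.
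\end{enumerate}
\item[Step 2] Round the approximation by continued fractions. If the result is the outer component of a KKT point of Problem~\eqref{P}, output that point.
\end{enumerate}
\end{algorithm}

Test \eqref{test} minimizes $\|\eta\|^2$ over a polyhedron. The test in Step~2 consists of one inner problem and one linear program. We analyze the two branches of Step~1 in turn.

\begin{lemma}\label{bisect}
Let $n_x=1$, and suppose that $(J,\xi)$ exposes $z^*$. Then Step~1(a) accepts every $x$ with $\xi x>\xi x^*$ and rejects every $x$ with $\xi x<\xi x^*$. Hence the interval always contains $x^*$.
\end{lemma}
\begin{proof}
By symmetry, let $\xi=1$. Suppose that $x\ne x^*$ and that the inner problem is feasible, and put $\bar x=\frac12(x+A^T\lambda)$. Then $\bar x-x^*$ is the mean of $x-x^*$ and $a$. Lemma~\ref{mono} gives $\|b\|^2\le a(x-x^*)$. Hence $\bar x-x^*$ has the sign of $x-x^*$, and $\|b\|\le|\bar x-x^*|$.

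Let $x>x^*$. The point $y^*+L(x-x^*)$ is feasible for the inner problem, since $g_j\le0$ for $j\in J$. The vector $\eta=L$ satisfies \eqref{test}, because $L^Ty=x^*+L^Tb\le\bar x$.

Let $x<x^*$, with a feasible inner problem, and let $\eta$ satisfy the first two conditions of \eqref{test}. Multiplying the second by $\lambda^*$ gives $x^*\le\eta^Ty^*$. Thus $\eta^Ty\ge x^*-\|\eta\|(x^*-\bar x)>\bar x$, and the third condition fails.
\end{proof}

\begin{lemma}\label{dc}
Let $n_x\ge2$ and $\|\xi\|\le R$. Suppose that $(J,\xi)$ exposes $z^*$ with margin $\varepsilon$, and that $\tau(\alpha)\le\tau$. Then Step~1(b) ends with $\|A^T\lambda-x^*\|\le1/\Lambda$.
\end{lemma}
\begin{proof}
For $\lambda\in\R^J_+$, use the notation \eqref{abq}, and put $\nu=\xi^Ta$ and $\nu_-=\max\{-\nu,0\}$. Since $n_x\ge2$, we have $\|M\|\le\tau$. The right side of \eqref{keyineq} is at least $\frac\varepsilon2\sigma^2-\frac2\varepsilon\nu_-^2$. Using $\sigma^2\ge\|a\|^2/(1+\tau)$, $\mu(\xi)\le R\sqrt\tau$ and the choice of $\kappa$, we obtain
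\begin{align}\label{growth}
q\ge\kappa\|a\|^2-\nu_-^2/\kappa,\qquad |\nu|\le\|a\|/\kappa .
\end{align}
Consider the energy $E_t(\lambda)=F(\lambda)-F(\lambda^*)-t\nu=q/2+W-t\nu$. By \eqref{growth},
\[
E_t\ge\tfrac\kappa2\|a\|^2+\tfrac t2\nu_-\quad\text{if }-\kappa t\le\nu\le0,\qquad
E_t\ge\tfrac\kappa2\|a\|^2-\tfrac t\kappa\|a\|\quad\text{if }\nu\ge0 .
\]
Call $\lambda$ \emph{$t$-good} if $\nu\ge-\kappa t$ and $E_t(\lambda)\le\kappa t^2/4$. The two estimates show that a $t$-good point satisfies
\begin{align}\label{good}
\nu\ge-\kappa t/2,\qquad \|a\|\le3t/\kappa^2,\qquad E_t\ge-t^2/(2\kappa^3).
\end{align}
It suffices to prove that the iterate is always $t$-good. Initially $(a,b)=-z^*$, $W=0$ and $\Lambda=\kappa^2t/8$. Thus $|\nu|\le\kappa t/8$ and $E_t\le\Lambda^2/2+\kappa t^2/8\le\kappa t^2/4$.

\smallskip\noindent\textbf{An update.} Let $\lambda$ be $t$-good. By \eqref{dual}, its successor $\lambda'$ minimizes the convex quadratic
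\[
U(\cdot)=E_t(\cdot)+\tfrac12\|A^T(\cdot-\lambda)\|^2
\]
over $\R^J_+$. The set $\{U\le E_t(\lambda)\}$ is convex and contains $\lambda$, and $E_t\le\kappa t^2/4$ on it. By \eqref{good}, it contains no point with $-\kappa t\le\nu<-\kappa t/2$. Being connected, it consists of $t$-good points. Hence $U$ is bounded below, the inner problem is feasible, $\lambda'$ is $t$-good, and
\[
E_t(\lambda')\le E_t(\lambda)-\tfrac12\|a'-a\|^2 .
\]

\smallskip\noindent\textbf{A reduction of $t$.} For fixed $t$, the energy can fall by at most $3t^2/(4\kappa^3)$. So one of the prescribed updates has $\|a'-a\|\le\delta t$. For this update, Lemma~\ref{mono} with $x-x^*=a+t\xi$ gives
\[
q'+W'-t\nu'\le a'^T(a-a')\le\rho,\qquad\text{where }\rho=3\delta t^2/\kappa^2 .
\]
If $\nu'<0$, then \eqref{growth} and \eqref{good} give $\rho\ge t\nu'_--(\nu'_-)^2/\kappa\ge(\nu'_-)^2/\kappa$. In all cases, therefore, $-q'\le\rho$, and
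\[
2E_t(\lambda')=2(q'+W'-t\nu')-q'\le3\rho .
\]
Later updates do not increase $E_t$. When $t$ is replaced by $\bar t=(1-\delta)t$, we thus have
\[
E_{\bar t}=E_t+\delta t\nu\le\frac{9\delta t^2}{2\kappa^2}+\frac{3\delta t^2}{\kappa^3}\le\frac{\kappa t^2}8\le\frac{\kappa\bar t^{\,2}}4,
\qquad \nu\ge-\kappa t/2\ge-\kappa\bar t .
\]
So the iterate is $\bar t$-good.
\end{proof}

\begin{theorem}\label{list}
For each fixed $\tau$, a randomized algorithm running in time $\beta(\tau)^m\poly(\mathcal L)$ outputs a list of exact KKT points which, with probability at least $1-2^{-m}$, contains $\mathcal S_\tau$.

If $n_x=1$, then in time $\varphi^m\poly(\mathcal L)$, and with the same probability, it finds every isolated local minimax point, and a global minimizer of $\theta$ on $\mathcal X$ whenever one exists.
\end{theorem}
\begin{proof}
Fix $z^*\in\mathcal S_\tau$. If $n_x=1$, letting the margin tend to zero in \eqref{success} shows that $z^*$ is exposed with probability at least $\varphi^{-m}$. Let $n_x\ge2$ and $\beta=\beta(\tau)$. By \eqref{success}, $z^*$ is exposed with margin $2\varepsilon$ with probability at least $(1-p)\beta^{-m}>0.38\,\beta^{-m}$. Gaussian concentration gives $\Pr(\|\xi\|>R-1)\le e^{-2m}<0.28\,\beta^{-m}$. By Lemmas~\ref{bisect} and~\ref{dc}, in both cases a round outputs $z^*$ with probability at least $\beta^{-m}/10$.

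We now check that a round can be run in polynomial time with rational arithmetic. The square roots in the normal form need not be computed, since the steps use them only through the rational inner products defined by $\Gamma_\emptyset$ and $-G_{22}$. Replacing $p$ by a dyadic number within $1/(10m)$ changes the success probability by a bounded factor. For $n_x\ge2$, the function $\chi$ in Lemma~\ref{prob} is $2\sqrt{1+\tau}$-Lipschitz. Rounding $\xi$ within $\varepsilon/(2\sqrt{1+\tau})$ therefore leaves margin $\varepsilon$ and norm at most $R$.

A round solves polynomially many convex quadratic programs. In \eqref{update} we choose a multiplier supported on independent rows of $B$. It is then the image of $x$ under an affine map of polynomial size, so each update adds only polynomially many bits to the numerators and the common denominator.

Since $|\mathcal S_\tau|\le2^m$, a union bound shows that $O(m\beta^m)$ rounds suffice. For the last assertion, compare the values of $\theta$ at the listed points, at the endpoints of $\mathcal X$ and at one arbitrary point of $\mathcal X$, and apply Proposition~\ref{scalar}.
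\end{proof}

Through the dual function $F$, the theorem also applies to the problem of Pardalos and Vavasis~\cite{PV}.

\begin{corollary}
A rational quadratic function whose Hessian has one negative eigenvalue can be minimized exactly over a nonempty rational polytope with $m$ inequalities in randomized time $\varphi^m\poly(\mathcal L)$, where $\mathcal L$ is the input length.
\end{corollary}
\begin{proof}
In terms of the slack variables, the problem is $\min\{F_0(\lambda):C\lambda=d,\ \lambda\in\R^m_+\}$, where the Hessian of $F_0$ has at most one negative eigenvalue. By boundedness we may assume that one row of $C$ is positive. Then $F_N=F_0+N\|C\lambda-d\|^2$ is coercive on $\R^m_+$ for all $N\ge N_0$, with $N_0=2^{\poly(\mathcal L)}$. Its Hessian $Q$ also has at most one negative eigenvalue.

We first minimize $F_{N_0}$ over $\R^m_+$. If $Q\succeq0$, this is a convex problem. Otherwise, symmetric elimination gives a rational $e$ with $\gamma=-e^TQe>0$, and $\gamma Q+Qee^TQ\succeq0$ by the inertia formula for Schur complements. Write this matrix as $BB^T$ with $B$ rational. To do so, use symmetric elimination again, and split each pivot $u/v=uv/v^2$ into rational squares by the binary expansion of $uv$. With $A=Qe$, the function $\gamma F_{N_0}$ has the form of $F$ in \eqref{dual}, up to a constant, with $n_x=1$. Theorem~\ref{list} gives a minimizer of $\theta$, and any inner multiplier there minimizes $F_{N_0}$.

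By moving along null vectors of principal submatrices, we obtain a minimizer whose support $\alpha$ satisfies $Q_{\alpha\alpha}\succ0$. Whether a given set is such an optimal support for $F_N$ is decided by principal minors, by the signs of the stationary points on the various supports, and by comparisons of their values. These are sign conditions on polynomials in $N$ of polynomial degree and coefficient size. By Cauchy's root bound, we may choose $N_0=2^{\poly(\mathcal L)}$ so that all the signs are constant for $N\ge N_0$. Letting $N\to\infty$ shows that the original problem has an optimal solution supported on $\alpha$. On this face $F_0=F_{N_0}$ is convex, so one convex quadratic program finishes the computation.
\end{proof}

\section{Problems with many local minimax points}\label{s6}
The following construction is a deformed product of polygons in the sense of Amenta and Ziegler~\cite{AZ}. Products of this kind whose shadow approximates a parabola were used by Bach et al.~\cite{BDHM} to bound the running time of active-set methods from below. We give an explicit version in which the multipliers can be read off.

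\begin{lemma}\label{lower}
For every $r\ge1$ and every even $K\ge4$, there is an instance of Problem~\eqref{P} with $n_x=1$, $n_y=2r-1$ and $m=rK$ that has at least $K^r$ regular S-points.
\end{lemma}
\begin{proof}
Write $y_0=x$, and take $y_1,\dots,y_{r-1},v_1,\dots,v_r$ as the inner variables. For $i\in[r]$ and $j\in[K]$, put $c_{ij}=(2j-K-1)K^{r-i}$. For $i<r$, put $\pi_{ij}=y_{i-1}-c_{ij}-(-1)^jy_i$. Define
\[
\ell_{ij}=\pi_{ij}\pi_{i,j+1}\quad(i<r,\ j<K),\qquad
\ell_{iK}=-\pi_{iK}\pi_{i1}\quad(i<r),\qquad
\ell_{rj}=(y_{r-1}-c_{rj})^2 .
\]
For $i<r$, the quadratic part of $\ell_{ij}$ is $\pm(y_{i-1}^2-y_i^2)$, and we replace it by $\pm v_i$. In $\ell_{rj}$ we replace $y_{r-1}^2$ by $v_r$. The constraints are the resulting linear inequalities $\ell_{ij}\ge0$, and the objective is
\[
f=x^2-\sum_{i=1}^rv_i-\epsilon\Big(\sum_{i=1}^{r-1}y_i^2+\sum_{i=1}^rv_i^2\Big).
\]

First let $\epsilon=0$, and fix $(j_1,\dots,j_r)\in[K]^r$. Define $z^*$ by $y^*_{r-1}=c_{rj_r}$ and $\pi_{ij_i}=0$ for $i<r$, and let each $v_i^*$ equal the expression that $v_i$ replaced. By downward induction, $|y_i^*|<K^{r-i}$, and hence $\pi_{i1}>\dots>\pi_{iK}$ at $z^*$. At level $i<r$, the two constraints containing the factor $\pi_{ij_i}$ are therefore active, and all others hold strictly. At level $r$, only $\ell_{rj_r}$ is active, and the others hold strictly.

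Fix $i<r$, and write $j=j_i$, $u=y_{i-1}+(-1)^jy_i$ and $u^*=c_{ij}+2(-1)^jy_i^*$. Then
\begin{align}\label{tele}
(y_{i-1}-y^*_{i-1})^2-(y_i-y_i^*)^2=\pi_{ij}\,(u-u^*),\qquad |u^*-c_{ij}|<2K^{r-i}.
\end{align}
The two active constraints are $\pi_{ij}$ multiplied by
\[
u-c_{i,j-1},\ \ u-c_{i,j+1}\quad(1<j<K);\qquad
u-c_{i2},\ \ c_{iK}-u\quad(j=1);\qquad
u-c_{i,K-1},\ \ c_{i1}-u\quad(j=K).
\]
In these cases we have, respectively, $c_{i,j-1}<u^*<c_{i,j+1}$, $u^*<c_{i2}<c_{iK}$ and $c_{i1}<c_{i,K-1}<u^*$. So $u-u^*$ is a combination of the two factors with strictly positive coefficients. After making the replacements in \eqref{tele}, sum over $i<r$ and add $\ell_{rj_r}$. This expresses $\sum_iv_i-2x^*x+(x^*)^2$ as a strictly positive combination of the $2r-1$ active constraints. Thus $z^*$ is a strictly complementary KKT point.

At level $i<r$, the sum or the difference of the two active constraints is a nonzero multiple of $\pi_{ij_i}$. Given $x$, the active equations therefore determine $y_1,v_1,\dots,y_{r-1},v_{r-1},v_r$ in turn, so $B_\alpha$ is nonsingular. Along the resulting line, $f$ has second derivative $\Gamma_\alpha=2$. Hence the KKT system on $\alpha$ is nonsingular, and all the strict inequalities persist for small $\epsilon>0$. Different tuples have different active sets, so we obtain $K^r$ regular S-points.
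\end{proof}

The choice $K=4$ gives $2^{m/2}$ regular S-points with one outer variable. The output in Theorem~\ref{list} can therefore have exponential length. Letting $K$ grow instead settles the case of fixed dimension, with no restriction on the curvature loss.

\begin{theorem}
For fixed $n_x,n_y\ge1$, the maximum number of regular S-points of Problem~\eqref{P} is $\Theta(m^{e})$ as $m\to\infty$, where
\[
e=\min\Big\{n_y,\ \Big\lfloor\frac{n_x+n_y}2\Big\rfloor\Big\}.
\]
\end{theorem}
\begin{proof}
A basis has at most $n_y$ elements, which gives the bound $O(m^{n_y})$. Distinct regular S-points have distinct active sets, so they lie in the relative interiors of distinct faces of the feasible polyhedron. By the upper bound theorem~\cite{McM}, a polyhedron with $m$ inequalities in fixed dimension $n$ has $O(m^{\lfloor n/2\rfloor})$ faces.

For the lower bound, note that numbers of regular S-points multiply under direct sums. If $n_y\le n_x$, take $n_y$ instances from Lemma~\ref{lower} with $r=1$. Otherwise, take $n_x-1$ instances with $r=1$ and one with $r=1+\lfloor(n_y-n_x)/2\rfloor$. Add unconstrained variables with terms $x_i^2$ or $-y_i^2$ to reach the given dimensions. The result has $eK$ constraints and at least $K^e$ regular S-points. Other values of $m$ are reached by adding constraints that are never active.
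\end{proof}

\section{Conclusion}\label{s7}
We have shown that the solutions of Problem~\eqref{P} with bounded curvature loss are exponentially fewer than the active sets, in all dimensions, and that they can be listed within the same exponential bound. With one outer variable, the restriction on curvature loss is vacuous and the problem can be solved globally in time $\varphi^m\poly(\mathcal L)$.

Two questions remain open. For $n_x=1$, the exponential growth rate of the maximum number of isolated local minimax points lies between $\sqrt2$ and $\varphi$, and we have not determined it. For $n_x\ge2$, our base $\beta(\tau)$ tends to $2$ as $\tau\to\infty$, and we do not know whether a single base smaller than $2$ works for all S-points.

\end{document}
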